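\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\bigO}{\mathcal O}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Convergence of fast primal-dual methods for bilinear saddle point problems: a short proof by a maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of He and Fang for a Nesterov accelerated primal-dual dynamic and its discretization on convex-concave bilinear saddle point problems. The theorems state that the trajectory and the iterates converge to a saddle point, critical parameters included, and that the gap, the velocity and the stationarity residual obey little-$o$ estimates for noncritical parameters. We evaluate the usual energy at an arbitrary comparison point instead of a saddle point. It need no longer be monotone, but it satisfies a maximum principle. The resulting inequality both identifies the cluster points and gives the residual rate, so the bilinear term needs no asymptotic analysis. One lemma covers continuous and discrete time.
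\end{abstract}

\section{Introduction}

Many models in imaging, learning and constrained optimization take the form
\begin{equation}\label{prob}
 \min_{x\in\R^n}\max_{y\in\R^m}\ \cL(x,y):=f(x)+\ip{Kx}{y}-g(y),
\end{equation}
with $K\in\R^{m\times n}$ and with $f$, $g$ convex and continuously differentiable. The classical first-order methods for \eqref{prob}, such as those of Nemirovski \cite{Nem} and of Chambolle and Pock \cite{CP}, reduce the gap of the averaged iterates at the rate $\bigO(1/k)$.

For minimization, Su et al.\ \cite{SBC} modeled Nesterov's method by the equation $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$, whose values converge at the rate $\bigO(1/t^2)$ when $\alpha\ge3$. For $\alpha>3$, convergence of the trajectory and the rate $o(1/t^2)$ are proved in \cite{ACPR,May}. Jang and Ryu \cite{JR} obtained convergence for $\alpha=3$ by subtracting the energies attached to two cluster points; see also \cite{BFN}.

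Primal-dual versions of this equation for \eqref{prob}, with the gap rate $\bigO(1/t^2)$, are due to Zeng et al.\ \cite{ZDC}, He et al.\ \cite{HHF} and Ding et al.\ \cite{DFV}. He and Fang \cite[Theorems 3.3 and 4.3]{HF} then proved convergence to a saddle point and little-$o$ rates, for both the dynamic and an algorithm. Their proofs are the only ones we know. The main obstacle is that the gap relative to a saddle point $z^*$ can vanish at points that are not saddle points. To overcome it, they prove convergence of the gradients by compactness, derive a linear evolution equation for the bilinear term, and estimate its solution twice, first to identify the cluster points and then to obtain the residual rate. Another linear equation gives uniqueness of the cluster point. Each step is carried out in continuous time and again in discrete time. The later work \cite{ZXH} on the strongly convex-concave case follows a similar route.

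Our aim is to prove both theorems in full without these equations. The proof has two parts.

{\bf (a) A maximum principle for the energy.} We let the comparison point $p$ in the energy range over the whole space. The energy is the scaled gap relative to $p$ plus a bounded quadratic term, and it can increase only while that gap is negative, that is, only while it lies below the quadratic term. So the scaled gap is bounded above for \emph{every} $p$. Cluster points are then saddle points by definition, and a single choice of $p$ turns the same bound into the residual estimate.

{\bf (b) One argument for the dynamic and the algorithm.} In suitable variables, the continuous and discrete energies are given by the same formula. All the asymptotic analysis is therefore done once, in Lemma \ref{lem:main}. What remains for each method is its energy inequality.

Several ingredients are borrowed. When $p$ is a saddle point, our energies are those of \cite{HF}, regrouped and rescaled. The subtraction of two energies comes from \cite{JR}, and our passage from summability to little-$o$ gap and velocity rates is essentially that of \cite{HF}. Arbitrary comparison points are standard in ergodic gap estimates \cite{Nem,CP} and also occur in Lyapunov functions for accelerated primal-dual methods \cite{BN,Luo}. The closest precedent for (a) is due to He \cite[proof of Theorem 3.1]{He}, who bounds the objective value in a constrained problem by proving a maximum bound for the energy at the single point $(x^*,0)$. What we add is that such a bound, taken at all points and all starting times, replaces the analysis of the bilinear term.

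\subsection{Organization}

Section \ref{sec:pre} contains the properties of the gap and the common convergence lemma. Section \ref{sec:cont} applies the lemma to the dynamic, and Section \ref{sec:disc} applies it to the algorithm. Section \ref{sec:end} is a summary.

\section{Preliminaries}\label{sec:pre}

For $z=(x,y)\in\R^{n+m}$, put
\[
 h(z):=f(x)+g(y),\qquad
 S:=\begin{pmatrix}0&K^\top\\-K&0\end{pmatrix},\qquad
 F(z):=\nabla h(z)+Sz .
\]
The matrix $S$ is skew-symmetric, and $\|F(z)\|$ is the stationarity residual. By the first-order optimality conditions, the set $\cS$ of saddle points of \eqref{prob} is the zero set of $F$. As in \cite{HF}, $\cS$ is assumed to be nonempty.

For an \emph{arbitrary} point $p=(p_x,p_y)\in\R^{n+m}$, define the gap
\[
 \cG_p(z):=\cL(x,p_y)-\cL(p_x,y)=h(z)-h(p)+\ip{Sp}{z}.
\]
It differs from $h$ by an affine function, so it is convex in $z$, and
\begin{equation}\label{eq:G}
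 \cG_p(p)=0,\qquad \cG_p(z)=-\cG_z(p),\qquad \nabla\cG_p(z)=\nabla h(z)+Sp .
\end{equation}

The next assumption is needed only for the residual and for the algorithm.

\begin{assumption}\label{ass}
The gradients $\nabla f$ and $\nabla g$ have Lipschitz constants $L_f>0$ and $L_g>0$. We write $L:=\max\{L_f,L_g\}$.
\end{assumption}

Under this assumption, the descent lemma \cite[Lemma 1.2.3]{Nes} reads
\begin{equation}\label{eq:descent}
 h(z')\le h(z)+\ip{\nabla h(z)}{z'-z}+\frac{L_f}2\|x'-x\|^2+\frac{L_g}2\|y'-y\|^2
\end{equation}
for all $z=(x,y)$ and $z'=(x',y')$. The same inequality holds with $\cG_p$ in place of $h$.

\begin{proposition}\label{prop}
The gap has the following properties.
\begin{itemize}
\item[(i)] $a\in\cS$ $\iff$ $\cG_a(p)\ge0$ for all $p$ $\iff$ $\cG_p(a)\le0$ for all $p$.
\item[(ii)] If $a,b\in\cS$, then $\cG_a=\cG_b$.
\item[(iii)] Under Assumption \ref{ass}, the point $p=z-F(z)/L$ satisfies $\|F(z)\|^2\le2L\,\cG_p(z)$.
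\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:G}, the convex function $\cG_a$ has value $0$ and gradient $F(a)$ at $a$. This gives the first equivalence, and antisymmetry gives the second.

(ii) By (i), $\cG_a(b)$ is both nonnegative and nonpositive. Thus the nonnegative functions $\cG_a$ and $\cG_b$ vanish at $b$, and hence so do their gradients. Their difference is affine, so it is zero.

(iii) Skew-symmetry gives $\ip{Sp}{z}=\ip{Sz}{z-p}$. By \eqref{eq:descent},
\[
 \cG_p(z)\ge\ip{\nabla h(z)+Sz}{z-p}-\frac L2\|z-p\|^2=\frac1{2L}\|F(z)\|^2 .\qedhere
\]
\end{proof}

Part (ii) also appears in \cite[Proposition 2.1]{HF}. For related comparisons between gaps and residuals, see \cite{WF}.

Let the time set $\T$ be either $[t_0,+\infty)$ or $\{1,2,\dots\}$. For $\varphi,\psi:\T\to\R$, we write $\varphi\preceq\psi$ if
\begin{equation}\label{eq:max}
 \varphi(t)\le\max\Big\{\varphi(T),\ \sup_{\sigma\ge T}\psi(\sigma)\Big\}
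 \qquad\text{for all } t\ge T \text{ in }\T .
\end{equation}
The maximum principle says that this holds if $\varphi$ cannot increase while it is above $\psi$.

\begin{lemma}\label{lem:max}
We have $\varphi\preceq\psi$ in each of the following cases:
\begin{itemize}
\item[(i)] $\T=[t_0,+\infty)$, $\varphi$ is differentiable, and $\dot\varphi(t)\le0$ whenever $\varphi(t)>\psi(t)$;
\item[(ii)] $\T=\{1,2,\dots\}$ and $\varphi(k+1)\le\max\{\varphi(k),\psi(k),\psi(k+1)\}$ for all $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Case (ii) follows by induction. In case (i), suppose that $\varphi(t)$ exceeds the right-hand side $M$ of \eqref{eq:max}, and let $t'$ be the last time in $[T,t]$ at which $\varphi\le M$. On $(t',t]$ we have $\varphi>M\ge\psi$, so $\varphi(t)\le\varphi(t')\le M$, a contradiction.
\end{proof}

We can now prove the common convergence lemma. In the applications, $z$ is the trajectory or the sequence of iterates, and $u-z$ is its rescaled velocity. For a symmetric positive definite matrix $D$, let $\|z\|_D^2:=\ip{Dz}{z}$.

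\begin{lemma}\label{lem:main}
Let $z,u:\T\to\R^{n+m}$, let $\tau:\T\to(0,+\infty)$ tend to $+\infty$, and let $\eta\in(0,1]$. For $p\in\R^{n+m}$, define the following functions on $\T$:
\begin{equation}\label{eq:E}
 B_p:=\frac\eta2\|u-p\|_D^2+\frac{1-\eta}2\|u-z\|_D^2,\qquad
 \cE_p:=\tau^2\cG_p(z)+B_p .
\end{equation}
Suppose that
\begin{itemize}
\item[\rm(A1)] $\cE_p$ is nonincreasing for every $p\in\cS$;
\item[\rm(A2)] $\cE_p\preceq B_p$ for every $p\in\R^{n+m}$;
\item[\rm(A3)] $H(z)\preceq H(u)$ for every affine function $H:\R^{n+m}\to\R$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(i)] The maps $z$ and $u$ are bounded, and $\tau^2\cG_p(z)$ is bounded above, uniformly for $p$ in bounded sets.
\item[(ii)] $z(t)$ converges to some $z^*\in\cS$.
\item[(iii)] Let $W:=\tau^2\cG_{z^*}(z)+\|u-z\|_D^2$, and suppose that $\liminf_{t\to+\infty}W(t)=0$. Then $W\to0$. Under Assumption \ref{ass}, also $\tau\|F(z)\|\to0$.
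\end{itemize}
\end{lemma}

\begin{proof}
(i) For $a\in\cS$ we have $\frac\eta2\|u-a\|_D^2\le\cE_a$, so $u$ is bounded by (A1). Taking $H=\ip{e}{\cdot}$ in (A3) for all unit vectors $e$ shows that $z$ is bounded. Now (A2) and $B_p\ge0$ give
\begin{equation}\label{eq:key}
 \tau(t)^2\cG_p(z(t))\le M_T(p):=\max\Big\{\cE_p(T),\ \sup_{\sigma\ge T}B_p(\sigma)\Big\}
 \qquad\text{for all } p \text{ and all } t\ge T .
\end{equation}
Since $u$ and $z$ are bounded, the functions $p\mapsto B_p(\sigma)$ are bounded and Lipschitz on bounded sets, uniformly in $\sigma$. Hence $M_T$ is finite and continuous, and (i) follows with $T=\min\T$.

(ii) Let $a$ be a cluster point of $z(t)$ as $t\to+\infty$. Since $\tau\to+\infty$, \eqref{eq:key} gives $\cG_p(a)\le0$ for all $p$, that is, $a\in\cS$. Let $b$ also be a cluster point, and consider the affine function
\[
 H(w):=\frac\eta2\big(\|w-a\|_D^2-\|w-b\|_D^2\big).
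\]
As $\cG_a=\cG_b$, we have $H(u)=\cE_a-\cE_b$. Both energies are nonnegative and nonincreasing, so $H(u)$ has a limit $\ell$. After exchanging $a$ and $b$ if necessary, $\ell\le0$. By (A3),
\[
 H(z(t))\le\max\Big\{H(z(T)),\ \sup_{\sigma\ge T}H(u(\sigma))\Big\}\qquad(t\ge T).
\]
Let $t\to+\infty$ along times with $z(t)\to b$, and then $T\to+\infty$ along times with $z(T)\to a$. We obtain $\frac\eta2\|a-b\|_D^2=H(b)\le\max\{H(a),\ell\}\le0$. Thus the bounded map $z$ has exactly one cluster point, which proves (ii).

(iii) Along a sequence of times tending to $+\infty$ on which $W\to0$, we have $u\to z^*$ and therefore $\cE_{z^*}\to0$. By (A1), $\cE_{z^*}(t)\to0$ as $t\to+\infty$. Hence $\tau^2\cG_{z^*}(z)\to0$ and $u\to z^*$, so $W\to0$.

For the residual, apply \eqref{eq:key} at time $t$ with the point $p_t:=z(t)-F(z(t))/L$, which tends to $z^*$. By Proposition \ref{prop}(iii), for every $T$,
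\[
 \limsup_{t\to+\infty}\frac{\tau(t)^2}{2L}\|F(z(t))\|^2\le\lim_{t\to+\infty}M_T(p_t)=M_T(z^*)=\cE_{z^*}(T).
\]
The last equality holds because $B_{z^*}(\sigma)\le\cE_{z^*}(\sigma)\le\cE_{z^*}(T)$ for $\sigma\ge T$. Now let $T\to+\infty$.
\end{proof}

\section{Convergence analysis for the primal-dual dynamic}\label{sec:cont}

In the notation above, the dynamic of \cite{ZDC,HHF,DFV,HF} is
\begin{equation}\label{dyn}
 \ddot z(t)+\frac\alpha t\dot z(t)+\nabla h(z(t))+S\big(z(t)+\theta t\dot z(t)\big)=0,
 \qquad t\ge t_0>0,
\end{equation}
where $\alpha\ge3$ and $\frac1{\alpha-1}\le\theta\le\frac12$. Given a solution $z$ on $\T=[t_0,+\infty)$, define $B_p$ and $\cE_p$ by \eqref{eq:E} with
\[
 D:=I,\qquad \tau:=\frac t{\alpha-1},\qquad u:=z+\tau\dot z,\qquad \eta:=\frac1{\theta(\alpha-1)} .
\]
Put $\rho:=2\dot\tau=\frac2{\alpha-1}$. The condition on $\theta$ then becomes $\rho\le\eta\le1$.

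\begin{lemma}\label{lem:cont}
For every $p\in\R^{n+m}$,
\begin{equation}\label{eq:cont}
 \dot\cE_p\le-(\eta-\rho)\,\tau\,\cG_p(z)-(1-\eta)\,\tau\|\dot z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $v:=\eta(u-p)+(1-\eta)(u-z)=\eta(z-p)+\tau\dot z$. Then $z+\theta t\dot z=p+v/\eta$, so \eqref{dyn} and \eqref{eq:G} give
\[
 \dot u=\tau\Big(\ddot z+\frac\alpha t\dot z\Big)=-\tau\nabla\cG_p(z)-\frac\tau\eta Sv .
\]
Since $\ip{Sv}{v}=0$,
\[
 \dot B_p=\ip{v}{\dot u}-(1-\eta)\ip{u-z}{\dot z}
 =-\eta\tau\ip{\nabla\cG_p(z)}{z-p}-\tau^2\ip{\nabla\cG_p(z)}{\dot z}-(1-\eta)\tau\|\dot z\|^2 .
\]
Add $\frac d{dt}\big(\tau^2\cG_p(z)\big)=\rho\tau\cG_p(z)+\tau^2\ip{\nabla\cG_p(z)}{\dot z}$, and use $\ip{\nabla\cG_p(z)}{z-p}\ge\cG_p(z)$, which follows from convexity and $\cG_p(p)=0$.
\end{proof}

The following theorem contains \cite[Theorem 3.3]{HF}.

\begin{theorem}\label{thm:cont}
Every solution $z:[t_0,+\infty)\to\R^{n+m}$ of \eqref{dyn} converges to some $z^*\in\cS$, with $\cG_{z^*}(z(t))=\bigO(1/t^2)$ and $\|\dot z(t)\|=\bigO(1/t)$. If $\alpha>3$ and $\frac1{\alpha-1}<\theta<\frac12$, then
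\begin{itemize}
\item[(i)] $\cG_{z^*}(z(t))=o(1/t^2)$ and $\|\dot z(t)\|=o(1/t)$;
\item[(ii)] under Assumption \ref{ass}, $\|F(z(t))\|=o(1/t)$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:cont}, $\dot\cE_p\le0$ whenever $\cG_p(z)\ge0$, that is, whenever $\cE_p\ge B_p$. This gives (A1) and, by Lemma \ref{lem:max}, (A2). For affine $H$ we have $\frac d{dt}H(z)=(H(u)-H(z))/\tau$, so Lemma \ref{lem:max} also gives (A3). As $u-z=\tau\dot z$, the first assertion follows from Lemma \ref{lem:main}(i) and (ii).

Under the strict inequalities, $\delta:=\min\{\eta-\rho,1-\eta\}>0$, and \eqref{eq:cont} gives $\dot\cE_{z^*}\le-\delta W/\tau$. Since $\cE_{z^*}\ge0$, the function $W/\tau$ is integrable on $\T$, whereas $1/\tau$ is not. Hence $\liminf W=0$, and Lemma \ref{lem:main}(iii) yields (i) and (ii).
\end{proof}

\section{The fast primal-dual algorithm}\label{sec:disc}

Assumption \ref{ass} is in force throughout this section.

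\subsection{The accelerated scheme}

Fix stepsizes $0<r\le1/L_f$ and $0<s\le1/L_g$, parameters $0<\rho\le\eta\le1$, and a nondecreasing sequence $\{t_k\}$ with
\begin{equation}\label{eq:tk}
 t_1=1,\qquad t_k\to+\infty,\qquad t_{k+1}^2-t_k^2\le\rho\,t_{k+1}.
\end{equation}
Let $c_k:=t_{k+1}/\eta$ and $a_k:=c_k-1$. Starting from $z_0=z_1$, Algorithm 1 of \cite{HF} computes $z_{k+1}=(x_{k+1},y_{k+1})$ for $k\ge1$ by
\begin{align*}
 \bar z_k&=(\bar x_k,\bar y_k)=z_k+\frac{t_k-1}{t_{k+1}}(z_k-z_{k-1}),\qquad
 \hat y_k=\bar y_k-s\nabla g(\bar y_k),\\
 x_{k+1}&=\operatorname*{arg\,min}_x\Big\{\frac{\|x-\bar x_k\|^2}{2r}
 +\ip{\nabla f(\bar x_k)+K^\top(c_k\hat y_k-a_ky_k)}{x}
 +\frac s2\|K(c_kx-a_kx_k)\|^2\Big\},\\
 y_{k+1}&=\hat y_k+sK(c_kx_{k+1}-a_kx_k).
\end{align*}
By the last line, the optimality condition for $x_{k+1}$ is
\[
 r^{-1}(x_{k+1}-\bar x_k)+\nabla f(\bar x_k)+K^\top(c_ky_{k+1}-a_ky_k)=0 .
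\]
With $D:=\operatorname{diag}(r^{-1}I_n,s^{-1}I_m)$, the two updates therefore read
\begin{equation}\label{alg}
 D(z_{k+1}-\bar z_k)+\nabla h(\bar z_k)+S(c_kz_{k+1}-a_kz_k)=0 .
\end{equation}

\subsection{Convergence analysis}

On $\T=\{1,2,\dots\}$, define $B_p$ and $\cE_p$ by \eqref{eq:E}, with these $D$ and $\eta$ and with
\[
 \tau(k):=t_k,\qquad z(k):=z_k,\qquad u(k)=u_k:=z_k+(t_k-1)(z_k-z_{k-1}).
\]
Then
\begin{equation}\label{eq:u}
 t_{k+1}(\bar z_k-z_k)=u_k-z_k,\qquad t_{k+1}(z_{k+1}-z_k)=u_{k+1}-z_k .
\end{equation}
The next proof is the standard one-step estimate for FISTA \cite{BT,CD}, applied to $\cG_p$.

\begin{lemma}\label{lem:disc}
For every $p\in\R^{n+m}$ and $k\ge1$,
\begin{equation}\label{eq:disc}
 \cE_p(k+1)+(1-\eta)\Big(t_{k+1}-\frac12\Big)\|z_{k+1}-z_k\|_D^2
 \le t_{k+1}(t_{k+1}-\eta)\,\cG_p(z_k)+B_p(k).
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda:=\eta/t_{k+1}\in(0,1]$ and $w:=(1-\lambda)z_k+\lambda p$. Then $c_kz_{k+1}-a_kz_k=p+c_k(z_{k+1}-w)$, so \eqref{alg} becomes
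\[
 \nabla\cG_p(\bar z_k)=D(\bar z_k-z_{k+1})-c_kS(z_{k+1}-w).
\]
The last term is orthogonal to $z_{k+1}-w$. Hence \eqref{eq:descent} and the gradient inequality for $\cG_p$, both applied at $\bar z_k$, give
\begin{equation}\label{eq:step}
\begin{aligned}
 \cG_p(z_{k+1})&\le\cG_p(w)+\ip{\nabla\cG_p(\bar z_k)}{z_{k+1}-w}+\frac12\|z_{k+1}-\bar z_k\|_D^2\\
 &=\cG_p(w)+\frac12\|\bar z_k-w\|_D^2-\frac12\|z_{k+1}-w\|_D^2 .
\end{aligned}
\end{equation}
By \eqref{eq:u}, $t_{k+1}(\bar z_k-w)=V(u_k)$ and $t_{k+1}(z_{k+1}-w)=V(u_{k+1})$, where $V(\xi):=\eta(\xi-p)+(1-\eta)(\xi-z_k)$. Moreover,
\[
 \|V(\xi)\|_D^2=\eta\|\xi-p\|_D^2+(1-\eta)\|\xi-z_k\|_D^2-\eta(1-\eta)\|z_k-p\|_D^2 .
\]
Multiply \eqref{eq:step} by $t_{k+1}^2$, insert this identity, and use the convexity bound $\cG_p(w)\le(1-\lambda)\cG_p(z_k)$. The result is
\[
 t_{k+1}^2\cG_p(z_{k+1})+\frac\eta2\|u_{k+1}-p\|_D^2+\frac{1-\eta}2\|u_{k+1}-z_k\|_D^2
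 \le t_{k+1}(t_{k+1}-\eta)\cG_p(z_k)+B_p(k).
\]
This is \eqref{eq:disc}, because $\|u_{k+1}-z_k\|_D^2=\|u_{k+1}-z_{k+1}\|_D^2+(2t_{k+1}-1)\|z_{k+1}-z_k\|_D^2$.
\end{proof}

The following theorem is \cite[Theorem 4.3]{HF}.

\begin{theorem}\label{thm:disc}
The iterates of the algorithm have the following properties.
\begin{itemize}
\item[(i)] $\cG_p(z_k)=\bigO(1/t_k^2)$ for every $p\in\cS$, and $\|z_k-z_{k-1}\|=\bigO(1/t_k)$.
\item[(ii)] $z_k$ converges to some $z^*\in\cS$.
\item[(iii)] If $\rho<\eta<1$, then
\[
 \cG_{z^*}(z_k)=o(1/t_k^2),\qquad \|z_k-z_{k-1}\|=o(1/t_k),\qquad \|F(z_k)\|=o(1/t_k).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:tk} and $1\le t_k\le t_{k+1}$,
\begin{equation}\label{eq:coef}
 0\le t_{k+1}(t_{k+1}-\eta)\le t_k^2-(\eta-\rho)t_k\le t_k^2 .
\end{equation}
So \eqref{eq:disc} gives $\cE_p(k+1)\le\cE_p(k)$ if $\cG_p(z_k)\ge0$, and $\cE_p(k+1)\le B_p(k)$ otherwise. This proves (A1) and, by Lemma \ref{lem:max}, (A2). By \eqref{eq:u}, $z_{k+1}$ lies on the segment from $z_k$ to $u_{k+1}$, so Lemma \ref{lem:max} also gives (A3). Since $u_k-z_k=(t_k-1)(z_k-z_{k-1})$ and $t_k\to+\infty$, statements (i) and (ii) follow from Lemma \ref{lem:main}(i) and (ii).

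Let $\rho<\eta<1$. Summing \eqref{eq:disc} with $p=z^*$ and using \eqref{eq:coef}, we find
\[
 \sum_{k\ge1}\frac{W(k)}{t_k}
 \le\sum_{k\ge1}\Big(t_k\cG_{z^*}(z_k)+\Big(t_k-\frac12\Big)\|z_k-z_{k-1}\|_D^2\Big)<+\infty .
\]
Dividing the inequality in \eqref{eq:tk} by $t_{k+1}+t_k$ gives $t_{k+1}-t_k\le1$, so $t_k\le k$ and $\sum1/t_k=+\infty$. Hence $\liminf W=0$, and Lemma \ref{lem:main}(iii) yields (iii).
\end{proof}

\begin{remark}
The proofs give two facts not stated in \cite{HF}. Both hold for the dynamic and the algorithm, with all admissible parameters.

First, Lemma \ref{lem:main}(i) bounds the restricted gap $\sup_{p\in C}\cG_p(z)$ above by a constant times $1/\tau^2$, for every bounded set $C$. Under Assumption \ref{ass}, Proposition \ref{prop}(iii) then gives $\|F(z)\|=\bigO(1/\tau)$ in the critical cases as well.

Second, in real Hilbert spaces with $K$ bounded, the trajectory and the iterates converge weakly to a saddle point. Indeed, the derivation of \eqref{eq:key}, with $M_T(p)$ finite, does not use the dimension. The proof of Lemma \ref{lem:main}(ii) then applies to weak sequential cluster points, because $\cG_p$ is weakly lower semicontinuous and $H$ is weakly continuous. Our proof of the little-$o$ rates uses norm convergence, and we do not claim those rates in infinite dimensions.
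\end{remark}

\section{Conclusion}\label{sec:end}

We have proved the continuous and discrete theorems of He and Fang under their original hypotheses, using only elementary convexity and the descent lemma. The skew-symmetric term cancels in the energy inequality for every comparison point, and the maximum principle turns that inequality into the bound \eqref{eq:key}. With $p$ fixed, this bound shows that cluster points are saddle points. With $p=z-F(z)/L$, it gives the residual rate. The same principle, applied to affine functions, gives boundedness and uniqueness of the cluster point, so no auxiliary differential equation or recursion has to be solved.

\end{document}
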